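# Shaking off the Kelvin–Helmholtz Instability: Open-Loop Control of a Discretized Vortex Sheet, Uniformly in the Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the actuation needed to suppress the Kelvin–Helmholtz instability of a periodic vortex sheet scales with the resolution. The nonlinear Birkhoff–Rott equation is discretized on $2(N+1)$ points by the point-vortex or the alternate-point rule, and the actuators lie at a fixed distance from the sheet. The linear feedback of Protas & Sakajo (2018) uses more than $N$ actuator pairs, whose authority over the shortest waves is exponentially small in $N$.

For small $\varepsilon$ we construct a time-periodic control without feedback, using $O(\log(1/\varepsilon))$ point sinks/sources of total strength $O(\varepsilon^{-2}N)$. Under this control, every perturbation of size $\varepsilon$ in $H^{7/2}$ remains $O(\varepsilon)$ in $H^3$ for a time of order $1/\varepsilon$, uniformly in $N$. The mechanism is an oscillating shear which changes the type of the problem. When $N\to\infty$ with a forcing frequency at least proportional to $N$, the sheet, seen in the oscillating frame, converges to the solution of an averaged Birkhoff–Rott equation. That equation is of wave type and is locally well-posed for small Sobolev data.

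Strength $O(N)$ also suffices to nearly flatten a given smooth graph of zero mean height lying between the walls, and to hold it for any given finite time. Conversely, no control of strength $o(N)$, with or without feedback, can contain all polynomially small perturbations. The order $N$ is therefore optimal.

**Keywords:** Vortex sheets, Vibrational control, Averaging, Ill-posed problems

## 1. Introduction

A flat inviscid vortex sheet amplifies a perturbation of wavenumber $n$ at the rate $|n|/2$. As a result, the Birkhoff–Rott equation is locally well-posed for analytic data (Sulem et al. 1981), but ill-posed in Sobolev spaces (Caflisch & Orellana 1989). Indeed, solutions with a little regularity are necessarily analytic (Lebeau 2002; Wu 2006). Unregularized discretizations inherit this behaviour. Their convergence theory requires analytic data (Caflisch & Lowengrub 1989; Hou, Lowengrub & Krasny 1991), and they rapidly amplify round-off errors (Krasny 1986). Well-posedness can be recovered by adding physical effects such as surface tension (Ambrose 2003), whereas straight walls do not remove the instability (Protas 2019).

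Protas & Sakajo (2018) asked whether the instability can be overcome by point sinks/sources placed at a distance $b$ from the sheet. They showed that the linearized equation, truncated at wavenumber $N$, is controllable with $N+1$ equispaced actuator pairs. They also found numerically that a full-state linear-quadratic regulator stabilizes moderate perturbations in a nonlinear discretization on $2(N+1)$ points. The obstacle they identified is that the authority of the actuators over wavenumber $n$ decays like $e^{-nb}$. Their computations used a number of digits growing like $N\ln N$.

More recently, finite systems of point vortices were shown to be exactly controllable by one extra vortex (Dorsz & Glass 2022) and from the boundary (Ammari, Hmidi & Yang 2026). These theorems concern a fixed number of vortices. They do not address the cost of control as that number grows.

The goal of the present study is to find this cost for the discretized sheet. We show that the exponential obstacle is a consequence of linearization. To contain a small Sobolev ball of perturbations for a fixed time, an actuator strength of order $N$ is sufficient (Theorem 1) and necessary (Theorem 4). The control which attains this order uses no sensors, and its number of actuators does not depend on $N$. Our estimates survive a joint limit of infinite resolution and frequency, which gives a locally well-posed equation for small perturbations of finite smoothness (Theorem 2). A preliminary step extends the control to large smooth perturbations that are approximately known and have zero mean height (Theorem 3).

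Stabilization by fast vibration goes back to Kapitza (1951). Sheets with an oscillating velocity jump were studied by Kelly (1965). A *steady* background shear was studied by Dritschel (1989) for vortex strips and by Sakajo & Okamoto (1996) for sheets. For a sheet, a steady shear is a lower-order effect and can neutralize only long waves. We use instead a shear that *oscillates* with a strain of order one, and this changes the principal part of the averaged equation. To our knowledge, this effect and the estimates uniform in $N$ are new. The shear is generated as a Stokes drift, by the classical Lie-bracket averaging of Kurzweil & Jarník (1987).

The paper is organized as follows. The model is introduced in §2 and the control is designed in §3. The energy estimate is derived in §4, and the four theorems are stated and proved in §5. Their scope is discussed in §6. Two appendices contain technical estimates.

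## 2. Inviscid Vortex Sheets and Their Discretization

We identify $(x,y)$ with $z=x+iy$ and denote complex conjugation by a star. The sheet is $z(\gamma,t)=\gamma+\zeta(\gamma,t)$, where $\gamma$ is the circulation parameter and $\zeta$ is $2\pi$-periodic. For $N\ge1$ put

$$M=2(N+1),\qquad h=2\pi/M,\qquad \Delta_lf(\gamma)=f(\gamma)-f(\gamma-lh).$$

The discretized Birkhoff–Rott equation with actuation $F$ is

$$\partial_tz^*=V(z)+F(z,t),\qquad V(z)=\frac1{4\pi i}\sum_l m_l\cot\frac{\Delta_lz}{2}.\tag{1}$$

Sums over $l$ run through $-M/2<l\le M/2$, $l\ne0$. We allow two choices of weights: the point-vortex rule $m_l=h$ (Rosenhead 1931), and the alternate-point rule $m_l=h(1-(-1)^l)$ (see Shelley 1992).

The values $z_j=z(jh,t)$ satisfy a closed system of ODEs, which is the usual collocation scheme. We pose (1) for all real $\gamma$. This only adds independent copies of the scheme on shifted grids, and it allows us to differentiate in $\gamma$. The notation $M=\infty$ means that $\sum_lm_l$ is replaced by the principal-value integral over $\alpha=lh\in(-\pi,\pi)$. In that case (1) is the Birkhoff–Rott equation itself.

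Constants $c,C>0$ may change from line to line. They never depend on $N$, and unless indicated otherwise they depend only on $b$.

### 2.1 Kelvin–Helmholtz Instability

The flat sheet satisfies $V(\gamma)=0$. The linearization of (1) about it, with $F=0$, is

$$\partial_t\zeta=-i\Lambda\zeta^*,\qquad \Lambda f=\frac1{8\pi}\sum_l m_l\frac{\Delta_lf}{\sin^2(lh/2)}.\tag{2}$$

The operator $\Lambda$ multiplies $e^{in\gamma}$ by a number $\lambda_n$, which is even and $M$-periodic in $n$. The identity $\sum_l\sin^2(nlh/2)/\sin^2(lh/2)=n(M-n)$, valid for $0\le n\le M$, gives

$$\lambda_n=\frac n2\Big(1-\frac nM\Big)\quad\text{and}\quad\lambda_n=\frac n2,\qquad 0\le n\le M/2,$$

for the two rules respectively. In both cases

$$\lambda_n\le\min\Big(\frac{|n|}2,\frac M4\Big),\qquad \lambda_{M/2}\ge\frac M8,\qquad \lambda_n\ge\frac14\ \text{ unless }\lambda_n=0.\tag{3}$$

The perturbation $(1-i)\cos n\gamma$ grows like $e^{\lambda_nt}$.

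### 2.2 Actuation

As in Protas & Sakajo (2018), the walls $y=\pm b$ are hypothetical, and

$$F(z,t)=\sum_k\frac{G_k(t)}{4\pi i}\cot\frac{z-w_k}2.\tag{4}$$

We evaluate $F$ at the actual position of the sheet. The *strength* of a control is

$$A=\sup_t\sum_k|G_k(t)|.$$

Our constructions use sinks/sources on the upper wall only, with zero net mass flux:

$$w_k=\frac{2\pi k}{N_c}+ib,\qquad G_k=iQ_k,\quad Q_k\in\mathbb R,\qquad\sum_{k=1}^{N_c}Q_k=0.\tag{5}$$

Our lower bound allows arbitrary $G_k\in\mathbb C$ and arbitrary locations with $|\operatorname{Im}w_k|\ge b$.

For comparison, in the linear model of Protas & Sakajo the amplitude of an unstable mode obeys $\dot\rho=n\rho/2+O(Ae^{-nb})$. It can remain bounded only if $|\rho(0)|\le CAe^{-nb}/n$. In that model, stabilizing the ball of radius $\varepsilon$ in $H^{7/2}$ therefore requires

$$A\ge c\,\varepsilon N^{-5/2}e^{bN}.\tag{6}$$

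## 3. Characterization of the Control Mechanism

We first describe the mechanism for an ideal shear acting on the linearized equation. We then show how the actuators (5) produce such a shear, and formulate the nonlinear problem.

### 3.1 Control with an Ideal Shear

Add the Couette flow $(\dot\sigma(t)y,0)$ to (2), so that $\sigma$ is the accumulated strain. Write $\zeta=(\chi_1+\sigma\chi_2,\chi_2)$. Then $\chi=(\chi_1,\chi_2)$ satisfies

$$\partial_t\chi=\mathbf J\,\mathbf S(\sigma)\Lambda\chi,\qquad \mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad \mathbf S(\sigma)=\begin{bmatrix}1&\sigma\\ \sigma&\sigma^2-1\end{bmatrix}.\tag{7}$$

In complex notation, $\mathbf J$ is multiplication by $-i$. The matrix $\mathbf S$ is indefinite at every instant. However, its time average $\overline{\mathbf S}$ has determinant $\operatorname{Var}\sigma-1$, so it is positive definite when the variance of the strain exceeds one. This condition does not involve the wavenumber.

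**Proposition 1.** *If $|\sigma(t)|\le\sigma_0<1$ for all $t$, then for each $n$ equation (7) has a solution growing at least like $\exp(\lambda_n\sqrt{1-\sigma_0^2}\,t)$. If $\sigma$ is a fixed continuous 1-periodic function of $\omega t$ with variance greater than one, then all solutions are bounded when $\omega/N$ exceeds a constant depending on that function.*

*Proof.* The two real amplitudes of the mode $\cos n\gamma$ satisfy

$$\frac d{dt}(-\chi_1\chi_2)=\lambda_n\big(\chi_1^2+(1-\sigma^2)\chi_2^2\big)\ge2\lambda_n\sqrt{1-\sigma_0^2}\,|\chi_1\chi_2|.$$

This proves the first claim. For the second, put $\mu=\lambda_n/\omega$. The monodromy matrix $\mathbf P=\mathbf I+\mu\mathbf J\overline{\mathbf S}+O(\mu^2)$ has determinant one, so

$$2-\operatorname{tr}\mathbf P=\det(\mathbf P-\mathbf I)=\mu^2(\operatorname{Var}\sigma-1)+O(\mu^3).$$

Hence $|\operatorname{tr}\mathbf P|<2$ for small $\mu>0$, while $\mathbf P=\mathbf I$ for $\mu=0$. ∎

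A slightly smoothed square wave of any amplitude greater than one has variance greater than one. The critical strain is thus exactly one, which corresponds to tilting vertical lines by $45^\circ$.

From now on we take

$$\sigma(\theta)=2\sin4\pi\theta\quad(0\le\theta\le\tfrac12),\qquad\sigma\text{ even and 1-periodic}.\tag{8}$$

Then $\overline{\mathbf S}=\mathbf I$, and the average of (7) is

$$\partial_t\chi=-i\Lambda\chi.\tag{9}$$

The shaking has removed the complex conjugation from (2). For $M=\infty$, Laplace's equation $\zeta_{tt}=-\zeta_{\gamma\gamma}/4$ is replaced by the wave equation $\chi_{tt}=\chi_{\gamma\gamma}/4$.

### 3.2 Control with Point Sinks/Sources

The field (4) is irrotational, but its Stokes drift need not be. Consider stream functions of the form

$$\psi_\theta=\sum_{j=1}^{J}c_j(\theta)|f_j(z)|^2,\qquad0\le\theta\le1,\tag{10}$$

where the $c_j$ are smooth and real, and the $f_j$ are polynomials in $e^{-iz}$ without constant term. Let $\Psi_\theta$ be the flow of $\mathbf J\nabla\psi_\theta$. When we speak of complex neighbourhoods, $x$ (modulo $2\pi$) and $y$ are independent complex variables.

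**Lemma 1.** *Suppose that $\Psi_\theta$ keeps a compact subset $\mathcal K$ of the cylinder in $|y|<b$. There are a complex neighbourhood $\mathcal D$ of $\mathcal K$ and a constant $C$, depending on $\psi$, $\mathcal K$ and $b$, with the following property. For every small $\eta>0$ and every $N_c\ge C\log(1/\eta)$, there are smooth intensities $q_k(\theta)$ for the array (5) such that*

$$\sum_kq_k=0,\qquad\sum_k|q_k|\le C/\eta,$$

*and whose flow $\Phi_\theta$ is holomorphic on $\mathcal D$ and satisfies $|\Phi_\theta-\Psi_\theta|\le\eta$ there.*

*Proof.* Below the wall we have

$$\frac{Q_k}{4\pi}\cot\frac{z-w_k}2=\frac{iQ_k}{4\pi}\Big(1+2\sum_{n\ge1}e^{-in(z-w_k)}\Big).$$

Let $f$ be a polynomial of degree $d<N_c/2$ in $e^{-iz}$ without constant term, and set $Q_k=(4\pi/N_c)\operatorname{Im}f(w_k)$. By discrete orthogonality, $\sum Q_k=0$, and the coefficients of $e^{-inz}$ in $F$ and in $f$ agree for $n<N_c-d$. Moreover, $\sum|Q_k|$ is bounded independently of $N_c$. Hence $F-f=O(e^{-cN_c})$ on $\operatorname{Im}z\le b'$, for each $b'<b$.

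The array therefore realizes the vector fields $\mathbf u_j=f_j^*$ and $\mathbf v_j=(if_j)^*$ up to errors $O(e^{-cN_c})$. The same holds for their holomorphic extensions, and for the derivatives of these, on compact subsets of $\{|\operatorname{Im}x|+|\operatorname{Re}y|<b\}$. Choose $\mathcal D$ so that $\Psi_\theta$ keeps it in such a compact subset. Denoting the realized fields by tildes, we apply the control

$$\dot p=\sum_j\sqrt{2j\Omega}\,\Big(\cos(j\Omega\theta)\,\tilde{\mathbf u}_j(p)+c_j(\theta)\sin(j\Omega\theta)\,\tilde{\mathbf v}_j(p)\Big).$$

As long as $p$ stays in a slightly larger compact set, an integration by parts gives

$$p(\theta)-p(0)=\sum_j\sqrt{\frac2{j\Omega}}\int_0^\theta\Big(c_j\cos(j\Omega\theta')D\tilde{\mathbf v}_j-\sin(j\Omega\theta')D\tilde{\mathbf u}_j\Big)\dot p\,d\theta'+O(\Omega^{-1/2}).$$

Insert the expression for $\dot p$. The non-oscillating part of the integrand is $\sum_jc_j(D\tilde{\mathbf v}_j\tilde{\mathbf u}_j-D\tilde{\mathbf u}_j\tilde{\mathbf v}_j)$. Every other term is $e^{ik\Omega\theta'}$, with an integer $k\ne0$, times a function of $(\theta',p)$ with bounded derivatives. Since $\dot p=O(\Omega^{1/2})$, a second integration by parts shows that these terms contribute $O(\Omega^{-1/2})$. Finally,

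$$D\mathbf v_j\mathbf u_j-D\mathbf u_j\mathbf v_j=-2if_j(f_j')^*=\mathbf J\nabla|f_j|^2.$$

Gronwall's inequality yields $|\Phi_\theta-\Psi_\theta|\le C(\Omega^{-1/2}+e^{-cN_c})$. By continuity, this bound also keeps $p$ in the larger compact set. It remains to take $\Omega=(2C/\eta)^2$. ∎

### 3.3 Formulation of the Open-Loop Problem

Apply Lemma 1 with $\mathcal K=\{y=0\}$ and $\psi_\theta=\sigma'(\theta)(e^{4y}/8-e^{2y}/4)$, for $0\le\theta\le1/2$. This stream function has the form (10), and

$$\Psi_\theta(x,y)=\big(x+\sigma(\theta)g(y),\,y\big),\qquad g(y)=\tfrac12(e^{4y}-e^{2y})=y+O(y^2).$$

We may take $\mathcal D=\{|\operatorname{Im}x|<\rho_0,\ |y|<\rho_0\}$, with $\rho_0$ depending only on $b$.

Extend the $q_k$ to odd 1-periodic functions, which are piecewise smooth. The second half of each period then retraces the first. Consequently $\Phi_\theta$ is *exactly* periodic, equals the identity for integer $\theta$, and satisfies $|\Phi_\theta-\Psi_\theta|\le\eta$ on $\mathcal D$ for all $\theta$. It also preserves area. Our control is

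$$Q_k(t)=\omega\,q_k(\omega t).\tag{11}$$

Its flow is $\Phi_{\omega t}$. The substitution $z=\Phi_{\omega t}(\gamma+\chi)$ removes $F$ from (1) and leaves

$$\partial_t\chi=\mathcal G_{\omega t}(\chi),\qquad \mathcal G_\theta(\chi)=D\Phi_\theta(\gamma+\chi)^{-1}\,V\big(\Phi_\theta(\gamma+\chi)\big)^*,\tag{12}$$

with $\chi(0)=\zeta_0$.

## 4. Analytical Approach

A direct comparison of (12) with its average would lose a factor $e^{CNt}$. We therefore estimate (12) itself, in norms adapted to the discretization. Let

$$\langle f,g\rangle=\operatorname{Re}\int_0^{2\pi}fg^*d\gamma,\qquad\|f\|_r^2=2\pi\sum_n(1+n^2)^r(1+\lambda_n)|\hat f_n|^2,$$

and let $X_r$ be the corresponding space. By (3),

$$c\|f\|_{H^r}\le\|f\|_r\le C\|f\|_{H^{r+1/2}}.$$

For $M=\infty$ we have $X_r=H^{r+1/2}$. For an operator $\mathcal L$ we write

$$|\mathcal L|=\sup\{|\langle\mathcal LU,W\rangle|:\|U\|_0=\|W\|_0=1\},$$

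so that $|\Lambda|\le1$. Primes on $\chi$ and $\zeta$ denote derivatives in $\gamma$, and $\mathbf S_\theta=\mathbf S(\sigma(\theta))$. The following lemma is proved in Appendix A.

**Lemma 2.** *Let $\|\chi\|_3$, $\|\tilde\chi\|_3$ and $\eta$ be smaller than a constant depending only on $b$. Then $D\mathcal G_\theta(\chi)=\mathbf J\mathcal L_\theta(\chi)$ with $\mathcal L_\theta(\chi)$ symmetric, and, uniformly in $\theta$ and $M$,*

$$\|\mathcal G_\theta(\chi)-\mathbf J\mathbf S_\theta\Lambda\chi\|_2\le C(\|\chi\|_3^2+\eta),\tag{13}$$

$$\|\partial_\gamma^3\mathcal G_\theta(\chi)-\mathbf J\mathcal L_\theta(\chi)\chi'''\|_0\le C(\|\chi\|_3^2+\eta),\tag{14}$$

$$|\mathcal L_\theta(\chi)-\mathbf S_\theta\Lambda|\le C(\|\chi\|_2+\eta),\qquad|\mathcal L_\theta(\chi)-\mathcal L_\theta(\tilde\chi)|\le C\|\chi-\tilde\chi\|_2.\tag{15}$$

*The symmetry and the estimates (13) and (15) also hold for $M=\infty$.*

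The instantaneous energy $\langle\mathcal L_\theta U,U\rangle$ is indefinite. We replace it with the symplectic product of a solution and its own value one period earlier. For a periodic linear oscillator, this is the invariant of Courant & Snyder (1958).

**Lemma 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $M<\infty$ and $\tau=1/\omega$. Let $\mathcal L(t)$, $-\tau\le t\le T$, be a continuous family of symmetric operators such that*

$$|\mathcal L(t)-\mathbf S_{\omega t}\Lambda|\le\delta\quad(t\ge-\tau),\qquad|\mathcal L(t)-\mathcal L(t-\tau)|\le\delta\tau\quad(t\ge0).$$

*If $M\tau\le c_0$, $\delta\le c_0$ and $\delta T\le1$, then solutions of $\partial_tU=\mathbf J\mathcal L(t)U+R$ satisfy*

$$\|U(t)\|_0\le C_0\Big(\|U(0)\|_0+\int_0^t\|R\|_0\,dt'\Big),\qquad0\le t\le T.$$

*Proof.* First let $R=0$, so that $U$ is defined on all of $[-\tau,T]$. Since $\|f\|_0^2=\langle(1+\Lambda)f,f\rangle$ and $\Lambda\le M/4$, we have

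$$\|\mathcal LU\|_0\le(1+M/4)|\mathcal L|\,\|U\|_0\le CM\|U\|_0.$$

Therefore

$$\|U(t')-U(t)\|_0\le CM\tau\|U(t)\|_0\qquad\text{for }t-\tau\le t'\le t.\tag{16}$$

Let $\Pi$ be the orthogonal projection onto $\ker\Lambda$, and define

$$\mathcal E(t)=\frac1\tau\langle\mathbf JU(t-\tau),U(t)\rangle+\langle\Pi U(t),U(t)\rangle.$$

Because $\langle\mathbf JU,U\rangle=0$ and $\mathbf J^2=-\mathbf I$, the first term equals

$$\frac1\tau\int_{t-\tau}^t\langle\mathcal L(t')U(t'),U(t)\rangle\,dt'=\langle\Lambda U(t),U(t)\rangle+O(\delta+M\tau)\|U(t)\|_0^2.$$

Here we used (16) and $\overline{\mathbf S}=\mathbf I$. By (3), $\Lambda+\Pi\ge(1+\Lambda)/5$. Thus $\mathcal E(t)$ is comparable to $\|U(t)\|_0^2$ when $c_0$ is small.

The symmetry of $\mathcal L$ and the identity $\Pi\Lambda=0$ give

$$\dot{\mathcal E}=\frac1\tau\big\langle(\mathcal L(t)-\mathcal L(t-\tau))U(t-\tau),U(t)\big\rangle+2\big\langle\mathbf J(\mathcal L(t)-\mathbf S_{\omega t}\Lambda)U(t),\Pi U(t)\big\rangle.$$

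Hence $|\dot{\mathcal E}|\le C\delta\mathcal E$, and the propagator between any two times in $[0,T]$ is bounded on $X_0$ by an absolute constant. Duhamel's formula completes the proof. ∎

## 5. Results

We begin with small perturbations and then take the continuous limit. Next we consider large perturbations. We close the section with the lower bound.

### 5.1 Stability Uniformly in the Resolution

**Theorem 1.** *There are constants $\varepsilon_0,c,C>0$, depending only on $b$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and $N_c\ge C\log(1/\varepsilon)$, there are 1-periodic functions $q_1,\dots,q_{N_c}$ with*

$$\sum_kq_k=0,\qquad\sum_k|q_k|\le C\varepsilon^{-2},$$

*such that, for every $N\ge1$, every $\omega\ge CN$ and every $\|\zeta_0\|_{H^{7/2}}\le\varepsilon$, the solution of (1) with the control (5), (11) exists on $[0,c/\varepsilon]$ and satisfies*

$$\|\zeta(t)\|_{H^3}\le C\varepsilon.$$

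*On this interval, any two such solutions satisfy*

$$\|\zeta(t)-\tilde\zeta(t)\|_{L^2}\le C\|\zeta_0-\tilde\zeta_0\|_{H^{1/2}}.\tag{17}$$

With $\omega=CN$, the strength is $O(\varepsilon^{-2}N)$. The same control serves all initial data in the ball.

*Proof.* Use the control of §3.3 with $\eta=\varepsilon^2$, and take $\omega\ge M/c_0$. For finite $M$, the field $\mathcal G_\theta$ is a finite sum of smooth functions of translates of $\gamma+\chi$. Equation (12) is therefore an ODE in $X_3$, and its solution continues as long as $\|\chi\|_3$ is small.

Suppose that $\|\chi\|_3\le K\varepsilon$ on $[0,T]$, where $T\le c/\varepsilon$, $K\ge1$, and $K\varepsilon$ is small. Since $\Lambda\chi$ has mean zero, (13) gives

$$\|\partial_t\chi\|_2\le CK\varepsilon,\qquad\Big|\frac{d\hat\chi_0}{dt}\Big|\le CK^2\varepsilon^2.\tag{18}$$

Set $\chi(t)=\chi(0)$ for $t<0$, and $\mathcal L(t)=\mathcal L_{\omega t}(\chi(t))$. The exact periodicity of $\Phi_\theta$ implies that $\mathcal L(t-\tau)=\mathcal L_{\omega t}(\chi(t-\tau))$. By (15) and (18), the two bounds assumed in Lemma 3 hold with $\delta=CK\varepsilon$.

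By (14), $U=\chi'''$ solves the equation of that lemma with $\|R\|_0\le CK^2\varepsilon^2$. Provided that $CKc\le1$ and $CK\varepsilon\le c_0$, we obtain

$$\|\chi(t)\|_3\le C\big(|\hat\chi_0(t)|+\|\chi'''(t)\|_0\big)\le C_1(1+cK^2)\varepsilon,$$

where $C_1\ge1$ does not depend on $K$ or $c$.

Choose first $K=4C_1$, then $c\le K^{-2}$ with $CKc\le1$, and finally $\varepsilon_0$. The assumed bound improves to $K\varepsilon/2$, so by continuity it holds up to $t=c/\varepsilon$. Since $\Psi_\theta$ fixes the flat sheet pointwise,

$$\|\zeta\|_{H^3}\le C(\|\chi\|_3+\eta)\le C\varepsilon.$$

For two solutions, $U=\chi-\tilde\chi$ satisfies $\partial_tU=\mathbf J\mathcal L(t)U$ with

$$\mathcal L(t)=\int_0^1\mathcal L_{\omega t}\big(\nu\chi(t)+(1-\nu)\tilde\chi(t)\big)\,d\nu.\tag{19}$$

This family obeys the same two bounds. Lemma 3 gives $\|U(t)\|_0\le C_0\|U(0)\|_0$, and (17) follows because $\Phi_\theta$ is uniformly Lipschitz. ∎

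### 5.2 The Continuous Limit

Let $\mathcal G^\infty_\theta$ denote the field in (12) for $M=\infty$. The *averaged Birkhoff–Rott equation* is

$$\partial_t\chi=\int_0^1\mathcal G_\theta^\infty(\chi)\,d\theta.\tag{20}$$

It contains the exact singular kernel, with no regularization. By (13), it differs from the half-wave equation $\partial_t\chi=-\frac i2|\partial_\gamma|\chi$ by $O(\|\chi\|_{H^{7/2}}^2+\eta)$ in $H^{5/2}$.

**Theorem 2.** *Fix $\varepsilon$, the functions $q_k$ and $\zeta_0$ as in Theorem 1. Equation (20) has a unique solution on $[0,c/\varepsilon]$ with $\chi(0)=\zeta_0$ and $\|\chi(t)\|_{H^{7/2}}\le C\varepsilon$. This solution is a Lipschitz function of $\zeta_0$ in the $H^{1/2}$ norm. As $N\to\infty$ with any $\omega\ge CN$, the solutions $\chi_N$ of (12) converge to $\chi$ in $C^2$, uniformly on $[0,c/\varepsilon]$.*

At the end of each period, $\chi_N$ coincides with the physical perturbation $\zeta$.

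*Proof.* The $\chi_N$ are bounded in $H^3$. By (18), they are uniformly Lipschitz in time with values in $H^2$. A subsequence therefore converges in $C^2$, uniformly in time, to some $\chi$. Since $\lambda_n\to|n|/2$, Fatou's lemma turns the bound $\|\chi_N\|_3\le C\varepsilon$ into $\|\chi\|_{H^{7/2}}\le C\varepsilon$.

For $\zeta$ in a small ball of $C^2$, the function

$$\alpha\mapsto\cot\frac{z(\gamma)-z(\gamma-\alpha)}2-\frac1{z'(\gamma)}\cot\frac\alpha2$$

is uniformly bounded, and uniformly Lipschitz away from $\alpha=0$. The subtracted term contributes neither to the sums nor to the principal value. Hence the quadrature error tends to zero uniformly, and $\mathcal G_\theta(\chi_N(t))\to\mathcal G^\infty_\theta(\chi(t))$ uniformly in $(\gamma,\theta,t)$. The limit is continuous in $(\theta,t)$ and periodic in $\theta$. Since $\omega\to\infty$, the time-integrated form of (12) converges to that of (20).

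Now let $\chi$ and $\tilde\chi$ be any two solutions of (20) with the stated bound. By (13), their time derivatives are $O(\varepsilon)$ in $X_2$. Their difference satisfies $\partial_tU=\mathbf J\mathcal L(t)U$, where $\mathcal L$ is given by (19) with $\mathcal L_{\omega t}$ replaced by the average of $\mathcal L_\theta$ over $\theta$.

By (15), $|\mathcal L-\Lambda|\le C\varepsilon$, and $\mathcal L$ is Lipschitz in $t$ with constant $C\varepsilon$. The quantity $\mathcal E=\langle(\mathcal L+\Pi)U,U\rangle$ is thus comparable to $\|U\|_{H^{1/2}}^2$. Since $\langle\mathcal LU,\mathbf J\mathcal LU\rangle=0$, it satisfies $|\dot{\mathcal E}|\le C\varepsilon\mathcal E$ almost everywhere. This proves uniqueness and Lipschitz dependence. Uniqueness in turn implies the convergence of the whole sequence. ∎

### 5.3 Perturbations of Large Amplitude

Call a smooth sheet $z_0$ *admissible* if it can be joined to $z_1(\gamma)=\gamma$ by a smooth family $z_\theta$ of embedded periodic curves in $|y|<b$, each with $\int y\,dx=0$ over a period.

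Every smooth graph $y_0=f(x_0)$ with $x_0'>0$, $|f|<b$ and $\int f\,dx=0$ is admissible, whatever its slope. Indeed, one may take $x_\theta=(1-\theta)x_0+\theta\gamma$ and $y_\theta=(1-\theta)f(x_\theta)$.

**Theorem 3.** *Let $z_0$ be admissible, and let $\varepsilon,T>0$. There are an array (5), a $C^4$ neighbourhood of $z_0$ and a constant $C'$, all independent of $N$, with the following property. For each $N$ there is an open-loop control of strength at most $C'N$ under which every solution of (1) starting in that neighbourhood exists on $[0,T]$ and satisfies*

$$\|\zeta(t)\|_{H^3}\le\varepsilon\qquad\text{for }1/N\le t\le T.$$

The idea of reshaping a curve with a fast potential flow is taken from Glass & Horsin (2010). What matters here is the uniformity in $N$.

*Proof.* Constants in this proof may depend on $z_0$, $\varepsilon$ and $T$. Choose $\varepsilon'$ so small that Theorem 1, applied with $\varepsilon'$, gives the bound $\varepsilon$ for a time at least $T$. It suffices to reach $\|\zeta\|_{H^{7/2}}\le\varepsilon'$ by the time $1/N$.

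Prescribe $\mathbf J\nabla\psi_\theta=\partial_\theta z_\theta$ along the curve $z_\theta$. The resulting tangential derivative of $\psi_\theta$ has integral $-\frac d{d\theta}\int y\,dx=0$. These data therefore extend to a smooth single-valued stream function supported near the curve.

Put $u=e^{-iz}$, so that $|u|^2=e^{2y}$. Approximate $\psi_\theta/|u|^2$ in $C^6$, for $|y|\le b$, by a real polynomial in $(\theta,u,u^*)$. After multiplication by $|u|^2$, this polynomial is a Hermitian form in $u,u^2,\dots$. By polarization it has the form (10), with the $f_j$ among $u^k$, $u^k+u^{k'}$ and $u^k+iu^{k'}$. Lemma 1 and Cauchy's estimates now give an actuator flow $\Phi_\theta$ such that

$$\|\Phi_1(z_0)-\gamma\|_{H^{7/2}}\le\varepsilon'/2.$$

Every sufficiently large $N_c$ is allowed both here and in Theorem 1, so one array serves both stages.

Fix this flow and run it at speed $\omega$. Writing $z=\Phi_{\omega t}(Z)$, we have $\partial_tZ=D\Phi_{\omega t}(Z)^{-1}V(z)^*$. While $Z$ stays in a small $C^4$ ball about $z_0$, embeddedness and compactness give $|\sin(\Delta_lz/2)|\ge c|l|h$. Thus $lh\cot(\Delta_lz/2)$ is a function of $\Delta_lz/(lh)$ with uniformly bounded derivatives. This quotient is bounded in $C^3$ and is $O(1/|lh|)$ in $C^4$. Consequently

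$$\|\partial_tZ\|_{C^4}\le C\sum_l\frac{m_l}{(lh)^2}\le CM.$$

During the time $1/\omega$, the curve $Z$ therefore moves by at most $CM/\omega$ in $C^4$. Take $\omega$ to be a large multiple of $N$, and take the neighbourhood of $z_0$ small. Then $\|\zeta(1/\omega)\|_{H^{7/2}}\le\varepsilon'$. ∎

### 5.4 A Lower Bound for All Controls

The next theorem covers every history of actuator intensities. In particular, it covers those produced by any feedback law.

**Theorem 4.** *For each integer $s\ge1$ there are $\kappa>0$ and $N_0$, depending on $s$ and $b$, with the following property. Let $N\ge N_0$ and*

$$\zeta_0=a(1-i)\cos(M\gamma/2),\qquad a\ge M^{-s}.$$

*Take any finite number of actuators with $|\operatorname{Im}w_k|\ge b$, and any measurable $G_k(t)\in\mathbb C$ of strength $A\le\kappa^2M$. Then the solution of (1) cannot satisfy*

$$|\operatorname{Im}z_j|\le b/2,\qquad|z_{j+1}-z_j-h|\le\kappa h\qquad\text{for all }j\tag{21}$$

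*throughout the interval $0\le t\le T=10(s+1)M^{-1}\ln M$.*

*Proof.* Suppose that (21) holds on $[0,T]$, and put $r=11(s+1)$. Let $\|\cdot\|$ be the maximum norm of sequences, let $\mathcal T$ be the shift $j\mapsto j+1$, and set

$$v_j=(z_{j+1}-z_j)/h-1.$$

Define $\mathcal R$ by $\dot v^*=i\Lambda v+\mathcal R$. In Appendix B we show that, for small $\kappa$ and large $N$,

$$\|B^r\mathcal R\|\le\frac M{200}\big(\|B^rv\|+h^r\big)\qquad\text{for }B=\mathcal T-1\text{ and }B=\mathcal T^2-1.\tag{22}$$

We also use the inequality

$$\|B^pv\|\le C_r\|v\|^{1-p/r}\|B^rv\|^{p/r},\qquad0\le p\le r,\tag{23}$$

which holds for any bounded sequence $v$ whenever $B+1$ is an isometry. Indeed, $B$ then generates a contraction semigroup, so $\|Bv\|^2\le4\|v\|\|B^2v\|$ (Kallman & Rota 1970). It follows that $2^{p^2}\|B^pv\|$ is log-convex in $p$, which gives (23).

Set

$$d=(\mathcal T-1)^rv,\qquad\tilde d=(\mathcal T^2-1)^rv=(\mathcal T+1)^rd.$$

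The first filter removes the smooth part of $v$. The second also removes its alternating part, and $\tilde d(0)=0$. The identity $\sum_l\sin^{-2}(lh/2)=(M^2-1)/3$ gives $\|\Lambda\|\le M/3$. Hence (22) implies $\|\partial_t\tilde d\|\le M(\|\tilde d\|+h^r)$, and

$$\|\tilde d(t)\|\le h^re^{Mt}.\tag{24}$$

Next we show that $d$ is almost an eigenvector of $\Lambda$. From (2),

$$(\Lambda-\lambda_{M/2})d=\frac1{8\pi}\sum_lm_l\frac{(-1)^ld-\mathcal T^{-l}d}{\sin^2(lh/2)}.$$

The numerator is bounded both by $2\|d\|$ and by $|l|\,\|(\mathcal T+1)d\|$, and hence by their geometric mean. Summing over $l$, then using (23) with $B=-\mathcal T-1$ and Young's inequality, we get

$$\|(\Lambda-\lambda_{M/2})d\|\le CM\|d\|^{1/2}\|(\mathcal T+1)d\|^{1/2}\le\frac M{200}\|d\|+C_rM\|\tilde d\|.$$

Together with (22) and (24), this yields

$$\|\dot d^*-i\lambda_{M/2}d\|\le\frac M{100}\|d\|+C_rMh^re^{Mt}.$$

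Write $d=e^{-i\pi/4}d_++e^{i\pi/4}d_-$ with real sequences $d_\pm$. Then $\|\dot d_\pm\mp\lambda_{M/2}d_\pm\|$ obeys the same bound. By (3), the Lipschitz function $Y=\|d_+\|-\|d_-\|$ satisfies, almost everywhere,

$$\dot Y\ge\Big(\frac18-\frac1{50}\Big)M\big(\|d_+\|+\|d_-\|\big)-C_rMh^re^{Mt}\ge\frac M{10}Y-C_rMh^re^{Mt}.$$

Initially $d_-=0$, and $Y(0)=2^{r+3/2}a/h\ge M^{-s}$. Therefore

$$Y(T)\ge e^{MT/10}\big(M^{-s}-C_rh^re^{MT}\big)\ge M-C_r'.$$

On the other hand, (21) gives $Y\le\|d\|\le2^r\kappa$. This is a contradiction for large $N$. ∎

For $s=4$ and $a=M^{-4}$, the initial perturbation in Theorem 4 has $H^{7/2}$ norm $O(M^{-1/2})$. For small $\varepsilon$, the conclusion of Theorem 1 implies (21). Combining the two theorems gives the following result.

**Corollary.** *Take $\kappa$ from Theorem 4 with $s=4$, and fix a sufficiently small $\varepsilon$. Let $A_N$ be the infimum of the strengths with which every perturbation $\|\zeta_0\|_{H^{7/2}}\le\varepsilon$ can be kept in the set (21) for $0\le t\le c/\varepsilon$. Then, for all large $N$,*

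$$2\kappa^2N\le A_N\le C\varepsilon^{-2}N.$$

*This holds whether or not the control is allowed to depend on $\zeta_0$.*

## 6. Discussion and Conclusions

Our first main finding is that the strength needed to contain the instability at resolution $N$ is of order $N$, whereas the linear model requires the exponential strength (6). Linearization retains only the velocity that the actuators induce on the flat sheet, and this velocity is exponentially small at short wavelengths. It discards the product of the actuation with the perturbation. Through that product, a smooth strain acts equally on all wavelengths.

For the same reason, the condition $N_c>N$ of Protas & Sakajo (2018) and the need to measure the state both disappear. Moreover, by (17), errors in the initial data are no longer amplified exponentially in $N$.

Our second main finding is that distant actuation can change the type of the limiting equation. The averaged problem (20) is solvable for every sufficiently small perturbation in $H^{7/2}$, without surface tension, viscosity or smoothing of the kernel. For an ideal shear in the linear regime, the change occurs exactly at unit strain.

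These results have several limitations.

- They give stability over long finite times, and not decay. No open-loop control can make the flat state attracting, because the collocation system preserves phase volume.
- The frequency grows with the resolution. We claim nothing for the undiscretized equation at a fixed frequency.
- The proofs cover the two unregularized quadratures of §2. They do not cover vortex blobs or layers of finite thickness.
- We have not computed the constants, and we do not claim that the factor $\varepsilon^{-2}$ is optimal.

A natural next question is whether a feedback modulation of the shaking can produce decay for all time while keeping the strength of order $N$.

## Appendix A. Spectral Representation of the Nonlinear Terms

Here we prove Lemma 2. Expanding the kernel into Fourier multipliers is a device used by Duchon & Robert (1988). We need bounds that are uniform in $M$.

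*Products.* Let $p_r(n)=(1+n^2)^{r/2}(1+\lambda_n)^{1/2}$. The number $\sqrt{\lambda_n}$ is a weighted $\ell^2$ norm of $(1-e^{inlh})_l$, so it is subadditive in $n$. Consequently, for $0\le r\le3$,

$$p_r(n+k)\le C\big(p_r(n)p_0(k)+p_0(n)p_r(k)\big).$$

Also $\sum_n p_0(n)|\hat f_n|\le C\|f\|_1$. Young's convolution inequality gives

$$\|fg\|_r\le C\|f\|_r\|g\|_r\quad(r=1,2,3),\qquad\|fg\|_0\le C\|f\|_1\|g\|_0.\tag{25}$$

These bounds remain true when the Fourier coefficients of $fg$ are replaced by $|\hat f|*|\hat g|$.

*The kernel.* For $|\alpha|\le\pi$ and $|v|\le1/2$, the difference $\cot(\alpha(1+v)/2)-2/(\alpha(1+v))$ is holomorphic in $v$ and uniformly bounded. Hence

$$\cot\frac{\alpha(1+v)}2=\sum_{j\ge0}\Big(\frac{2(-1)^j}\alpha+O(2^j)\Big)v^j.$$

Substitute $\alpha=lh$ and $v=\Delta_l\zeta/(lh)=\int_0^1\zeta'(\gamma-\nu lh)\,d\nu$. Since $V(\gamma)=0$, we obtain

$$V(\gamma+\zeta)=\sum_{j\ge1}\mathcal M_j(\zeta',\dots,\zeta'),$$

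where $\mathcal M_j$ is a symmetric $j$-linear Fourier multiplier with symbol

$$\frac1{4\pi i}\int_{[0,1]^j}\sum_lm_l\Big(\frac{2(-1)^j}{lh}+O(2^j)\Big)e^{-ilh(\nu_1n_1+\dots+\nu_jn_j)}\,d\nu.$$

Pair the terms $l$ and $-l$. The unpaired term $l=M/2$ is $O(2^j)$. The partial sums of $\sum_{l\ge1}\sin(l\beta)/l$ are bounded uniformly in $\beta$. Replacing $\beta$ by $\beta+\pi$ shows that the same holds for the sums over odd $l$. For $M=\infty$ we use the boundedness of the sine integral instead. In all cases the symbol is bounded by $C2^j$.

By the majorant form of (25), $\mathcal M_j$ obeys the same estimates as a product of $j$ factors, with constant $C^j$. Therefore, on balls of radius independent of $M$, the maps

$$\zeta\mapsto V:\ X_{r+1}\to X_r\quad(r=1,2),\qquad\zeta\mapsto DV:\ X_2\to\mathcal B(X_1,X_0)\tag{26}$$

are holomorphic and uniformly bounded. Here $\mathcal B$ denotes bounded linear operators.

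*Compositions.* Let $P$ be bounded, holomorphic and periodic on $\mathcal D$. Expand $P(\gamma+\chi)$ in powers of $(\chi_1,\chi_2)$. By Cauchy's estimates, the coefficients of degree $j$ have $C^4$ norm at most $C^{j+1}\sup|P|$. By (25), the map $\chi\mapsto P(\gamma+\chi)$ is analytic on a fixed ball of $X_r$, for $r=1,2,3$, and is bounded there by $C\sup|P|$. The same is true for derivatives of $P$ of any fixed order.

We now suppress $\theta$ and put $\Phi^\mu=\Psi+\mu(\Phi-\Psi)/\eta$. Define $\mathcal G^\mu$ by (12), with $\Phi^\mu$ in place of $\Phi$ and the adjugate matrix in place of the inverse. Since $\det D\Phi=1$, we have $\mathcal G^\eta=\mathcal G$. By (25), (26) and the chain rule, the maps

$$(\chi,\mu)\mapsto\mathcal G^\mu:\ X_3\times\mathbb R\to X_2,\qquad(\chi,\mu)\mapsto D\mathcal G^\mu:\ X_2\times\mathbb R\to\mathcal B(X_1,X_0)\tag{27}$$

are smooth on fixed balls about the origin. Their derivatives of each order are bounded uniformly in $M$ and $\theta$.

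*Proof of (13).* We have $\mathcal G^0(0)=0$, and the computation leading to (7) gives $D\mathcal G^0(0)=\mathbf J\mathbf S_\theta\Lambda$. Taylor's formula for the first map in (27) yields (13).

*Proof of (14).* For finite $M$, the value $\mathcal G(\chi)(\gamma)$ depends on $\gamma$ only through finitely many translates of $\gamma+\chi(\gamma)$. The chain rule gives

$$\partial_\gamma^3\mathcal G-D\mathcal G\,\chi'''=3D^2\mathcal G[1+\chi',\chi'']+D^3\mathcal G[1+\chi',1+\chi',1+\chi'].$$

Here $1+\chi'$ is bounded in $X_2$ and $\chi''$ is bounded in $X_1$. By the second map in (27), replacing $\mathcal G$ with $\mathcal G^0$ changes the right-hand side by $O(\eta)$ in $X_0$.

The map $\Psi$ commutes with horizontal translations, so $\mathcal G^0$ is unchanged when a real constant is added to $\chi$. All terms with the constant $1$ as an argument therefore vanish. The remaining terms are $O(\|\chi\|_3^2)$ in $X_0$.

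*Symmetry and proof of (15).* The Hamiltonian

$$E(z)=-\frac1{4\pi}\int_0^{2\pi}\sum_lm_l\ln\Big|\sin\frac{\Delta_lz}2\Big|\,d\gamma$$

has gradient $iV^*$, so that $V^*=\mathbf J\nabla E$. The matrix $\mathbf B=D\Phi(\gamma+\chi)$ has determinant one, and hence $\mathbf B^{-1}\mathbf J=\mathbf J\mathbf B^T$. It follows that $\mathcal G=\mathbf J\nabla_\chi E(\Phi(\gamma+\chi))$. Thus $\mathcal L$ is the Hessian

$$\langle\mathcal LU,W\rangle=\frac1{16\pi}\operatorname{Re}\int_0^{2\pi}\sum_lm_l\frac{\Delta_l(\mathbf BU)\,\Delta_l(\mathbf BW)}{\sin^2(\Delta_lz/2)}\,d\gamma+\big\langle iV(z)^*,D^2\Phi[U,W]\big\rangle,\tag{28}$$

which is symmetric. We compare it with

$$\langle\Lambda U,U\rangle=\frac1{16\pi}\int_0^{2\pi}\sum_lm_l\frac{|\Delta_lU|^2}{\sin^2(lh/2)}\,d\gamma.$$

Consider (28) with $\Phi^\mu$ in place of $\Phi$. The following are uniformly bounded and uniformly Lipschitz functions of $(\chi,\mu)\in X_2\times\mathbb R$ near the origin:

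- the ratio $\sin^2(lh/2)/\sin^2(\Delta_lz/2)$ in $L^\infty$, because $|\Delta_l\zeta|\le C|l|h\|\zeta\|_2$;
- multiplication by $\mathbf B$ as an operator on $X_0$, by (25);
- $V(z)$ and $D^2\Phi^\mu(\gamma+\chi)$ in $X_1\subset L^\infty$, by (26) and the estimate for compositions.

By the Cauchy–Schwarz inequality, the form (28) is Lipschitz in $(\chi,\mu)$ for the norm $|\cdot|$. At $(\chi,\mu)=(0,0)$ it equals $\mathbf B^T\operatorname{diag}(1,-1)\mathbf B\,\Lambda=\mathbf S_\theta\Lambda$. This proves (15). ∎

## Appendix B. Estimates of High-Order Differences

Here we prove (22), assuming (21) and $A\le\kappa^2M$.

Write $z_j-z_{j-l}=lh(1+\bar v_{j,l})$, where $\bar v_{j,l}$ is an average of $|l|$ consecutive entries of $v$. The formula for a difference of cotangents shows that the self-induced part of $\dot v_j^*$ is

$$\frac i{4\pi h}\sum_lm_l\frac{\sin\big(h(v_j-v_{j-l})/2\big)}{\sin\big(lh(1+\bar v_{j+1,l})/2\big)\,\sin\big(lh(1+\bar v_{j,l})/2\big)}.$$

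For $\|v\|\le1/2$, the $l$-th term, including the prefactor, is at most $CM/l^2$. The expression is holomorphic in $v$, and its linear part is $i\Lambda v$. Hence

$$\mathcal R=M\mathcal N(v)+\phi(z,v),\qquad\phi(z,v)=(1+v)\int_0^1\partial_zF\big(z+\nu h(1+v),t\big)\,d\nu.$$

The map $\mathcal N$ commutes with $\mathcal T$ and vanishes to second order at $0$. By Cauchy's estimates, its derivatives on $\|v\|\le1/4$ are bounded independently of $M$. The function $\phi$ acts entrywise. For small $h$, its derivatives up to order $r$ are bounded by $C_rA$ on $|\operatorname{Im}z|\le2b/3$, $|v|\le1/4$.

Let $B$ be $\mathcal T-1$ or $\mathcal T^2-1$, and put

$$\varrho=\max\big\{h,\ (\|B^rv\|/\kappa)^{1/r}\big\}\le2.$$

The sequence $Bz$ equals $h(1+v)$ or $h(2+v+\mathcal Tv)$, respectively. Therefore (23) gives

$$\|B^pv\|\le C_r\kappa\varrho^p\quad(0\le p\le r),\qquad\|B^pz\|\le C_rh\varrho^{p-1}\le C_r\varrho^p\quad(1\le p\le r).$$

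Introduce the Newton polynomials

$$P(x)=\sum_{p=0}^r\binom xpB^pv,\qquad\tilde P(x)=\sum_{p=0}^r\binom xpB^pz,\qquad0\le x\le r.$$

At integers $x$ they equal $(B+1)^xv$ and $(B+1)^xz$. For $1\le p\le r$, their $p$-th derivatives are bounded by $C_r\kappa\varrho^p$ and $C_r\varrho^p$, respectively. Moreover, $\|P\|\le C_r\kappa$ and $\|\tilde P-z\|\le C_rh$. For small $\kappa$ and $h$, they therefore stay in the domains specified above.

Since $\mathcal N$ and $\phi$ commute with shifts, $B^r\mathcal R$ is the $r$-th forward difference at $x=0$ of

$$M\mathcal N(P(x))+\phi(\tilde P(x),P(x)).$$

It is thus bounded by the maximum of the $r$-th derivative of this function on $[0,r]$. In the chain rule for $\mathcal N(P)$, every term contains either at least two derivatives of $P$ as factors, or one such factor together with $D\mathcal N(P)=O(\kappa)$. Each term is therefore $O(\kappa^2\varrho^r)$. The terms coming from $\phi$ are $O(A\varrho^r)$. Hence

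$$\|B^r\mathcal R\|\le C_r(\kappa^2M+A)\varrho^r\le C_r\kappa M\big(\|B^rv\|+h^r\big).$$

Choosing $\kappa$ so that $C_r\kappa\le1/200$ gives (22). ∎
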